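# THE LIMITS OF SCREENING IN TWO-STAGE SELECTION WITH AN EXPECTED OPPORTUNITY COST GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage selection procedures often save replications by discarding systems that look inferior after the first stage. Chick (2003) asked for a procedure of this kind that keeps a frequentist bound $\Delta$ on the expected opportunity cost. We determine how much can be saved when outputs are independent and normal, variances are unknown, and the first-stage size $n_0$ is fixed. Let $H=\sum_i\sigma_i^2(1+\delta_i/\sigma_i)^{-(2n_0-4)}$, where $\sigma_i$ is the standard deviation of system $i$ and $\delta_i$ is its distance from the best of the other systems. Every two-stage procedure with the guarantee needs order $H/\Delta^2$ expected replications at some configuration whose gaps are within a factor of three of the given ones. A new procedure needs only order $k+H/\Delta^2$ at every configuration when the number $k$ of systems is fixed. Its extra factor is polylogarithmic in $k$ when the variances are comparable. In the limit where every $\delta_i/\sigma_i$ is large, we find the best constant in closed form, and it does not depend on $k$.

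## 1 INTRODUCTION

A selection procedure simulates a finite set of systems and reports one of them as having the largest mean. Its opportunity cost is the amount by which the mean of the reported system falls short of the best. A bound on the expected opportunity cost that holds for all means and variances is attractive because it is stated in the units of the decision.

Procedure $OC_f$ of Chick (2003) provides such a bound. Following Stein (1945) and Rinott (1978), it makes each sample size proportional to a first-stage sample variance. It therefore spends as much on a plainly inferior system as on a close contender. For the probability of correct selection, the remedy is to screen out inferior systems before the second stage (Nelson, Swann, Goldsman, and Song 2001). Chick (2003, Section 3.3) left open the design of a combined screening and selection procedure with an expected opportunity cost guarantee.

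This paper gives such a procedure, and lower bounds that show how far any two-stage procedure can go. The saving is a power of the ratio of gap to noise, with exponent $2n_0-4$. In particular, the cost at a fixed configuration remains of order $\Delta^{-2}$ as $\Delta\to0$, however far apart the systems are.

The following informal calculation explains the exponent. Suppose that a system trails by $d$ after $n_0$ replications, with a sample standard deviation $s$ much smaller than $d$. It may in fact be nearly tied for best, with standard deviation about $d$, and its outputs may have clustered by chance. That event has probability about $p=(s/d)^{n_0-1}$. The guarantee allows a loss of only $\Delta/p$ on it. Resolving a difference of $\Delta/p$ takes about $d^2p^2/\Delta^2$ replications, which is $(s/\Delta)^2(s/d)^{2n_0-4}$.

The closest earlier work is Chick (2003) and its development by Chick and Wu (2005). Jacobovic and Zuk (2017) find the growth in $k$ of two classical two-stage procedures. Chick, Li, and Hong (2026) design two-stage procedures for the sum of sampling and opportunity costs, and show that this sum is unbounded in the worst case if variances are unrestricted. Gap-dependent lower bounds are known for fully sequential procedures that control the error probability (Kaufmann, Cappé, and Garivier 2016; Jourdan, Degenne, and Kaufmann 2023). We know of no earlier gap-dependent lower bound for two-stage procedures with an opportunity cost guarantee.

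Three ideas in the proofs are borrowed. The two-point testing bound is Le Cam's (see Tsybakov 2009). Confusing alternatives with an inflated variance appear in Burnetas and Katehakis (1996) and in Jourdan, Degenne, and Kaufmann (2023). Averaging over a long logarithmic range is the Hunt–Stein device (see Kiefer 1957).

## 2 SCREENING AND OPPORTUNITY COST

This section defines the class of procedures, presents the new procedure, and states the main results.

### 2.1 Setup and Procedure

There are $k\ge2$ systems. Outputs are independent, and those of system $i$ are normal with mean $\mu_i$ and standard deviation $\sigma_i>0$. Write $\theta=(\mu,\sigma)$ for the configuration, and let $*$ denote a fixed system with the largest mean.

A *two-stage procedure* first observes $n_0\ge2$ outputs from each system. It then chooses finite total sample sizes $N_i\ge n_0$ as arbitrary functions of all first-stage data. After the remaining outputs are observed, it selects a system $D$ by an arbitrary rule. Randomization is allowed and is counted as first-stage data.

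Put $N=\sum_iN_i$ and $OC=\mu_*-\mu_D$. A procedure is *$\Delta$-valid* if $E_\theta[OC]\le\Delta$ for every $\theta$.

Write $n=n_0$ and $\nu=n_0-1$, and define
$$\delta_i=\Big|\mu_i-\max_{j\ne i}\mu_j\Big|,\qquad \psi(s,d)=\frac{s^\nu}{(s+d)^{\nu-1}},$$
$$h_i=\psi(\sigma_i,\delta_i),\qquad H(\theta)=\sum_{i=1}^kh_i^2 .$$
Thus $\delta_i=\mu_*-\mu_i$ for $i\neq *$, and $\delta_*=\min_{i\ne*}\delta_i$. The function $\psi$ is increasing in $s$, nonincreasing in $d$, and at most $s$. The standard normal distribution function and density are $\Phi$ and $\phi$.

The new procedure screens *softly*. It scales down the second stage of a system according to the evidence against it, but discards no system.

**Procedure $OC_s$**

1. Specify $\Delta$ and $n_0$. Set $g$ by Equation (7) below.
2. Run the first stage. Compute the sample means $\bar X_i$, the sample variances $S_i^2$ (with divisor $\nu$), and the observed gaps $G_i=|\bar X_i-\max_{j\ne i}\bar X_j|$.
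3. Compute $W_i=\max_{1\le j\le k}\psi(S_j,G_i+G_j)$ for each $i$.
4. Take $m_i=\lceil g^2W_i^2\rceil$ further outputs from system $i$. Let $Y_i$ be the mean of these second-stage outputs.
5. Select $D=\arg\max_iY_i$.

### 2.2 Main Results

The lower bound is stated over a neighborhood, which discounts procedures that are tuned to a single configuration. Let $\mathcal N(\theta)$ be the set of configurations that have the same variances as $\theta$, in which $*$ is still best, and whose gaps satisfy $\delta_i\le\delta_i'\le3\delta_i$ for all $i$. On this set $H$ varies by a factor of at most $9^{\nu-1}$.

**Theorem 1** *There is a constant $c_0>0$, depending only on $n_0$, with the following property. For every $\Delta$-valid two-stage procedure and every $\theta$, some $\theta'\in\mathcal N(\theta)$ has*
$$E_{\theta'}[N]\ge c_0H(\theta)/\Delta^2 .$$

**Theorem 2** *Procedure $OC_s$ is $\Delta$-valid. For every $\theta$, with $\rho=\max_i\sigma_i/\min_i\sigma_i$,*
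$$E_\theta[N]\le k(n_0+1)+C_1(\log k)^{2\nu}\min\{k,\rho^{2\nu}\}\,H(\theta)/\Delta^2,$$
*where $C_1$ depends only on $n_0$.*

Since $N\ge kn_0$ always, these bounds match up to a constant when $k$ and $n_0$ are fixed. They match up to a power of $\log k$ when $n_0$ is fixed and $\rho$ is bounded.

For comparison, the expected cost of Procedure $OC_f$ is at least a constant times $k^2\sum_i\sigma_i^2/\Delta^2$ at every configuration. Note also that $H=\sum_i\sigma_i^2$ when $n_0=2$. Large gaps reduce the order of the cost only if $n_0\ge3$.

Screening matters most when gaps are large, and there the constant can be found exactly. Call $\theta$ *$R$-separated* if $\delta_i\ge R\sigma_i$ for every $i$. For given $k$ and $n_0$, call a number $C$ *attainable* if there are finite $R>0$ and $M$ such that, for each $\Delta>0$, some $\Delta$-valid two-stage procedure satisfies
$$E_\theta[N]\le M+C\,H(\theta)/\Delta^2\quad\text{for all $R$-separated }\theta .$$
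Validity is still required at all configurations. The numbers $R$ and $M$ may depend on $k$, $n_0$ and $C$.

**Theorem 3** *For every $k\ge2$ and $n_0\ge2$, the infimum of the attainable constants is*
$$K(n_0)=\frac{2^\nu\,\Gamma(3\nu/2)}{\pi^2\nu^2\,n_0^{\nu-1}\,\Gamma(\nu/2)} .$$

## 3 ANALYSIS

This section proves Theorems 1 and 2, then draws consequences for procedures that discard systems.

### 3.1 Lower Bounds for the Number of Replications

Consider any $\Delta$-valid two-stage procedure. Fix a system $i$ and the parameters of all other systems. Put $\mu^\circ=\max_{j\ne i}\mu_j$ and $x=\bar X_i-\mu^\circ$. Let $P_\tau$ be the law under which system $i$ has mean $\mu^\circ$ and standard deviation $\tau$.

**Lemma 4** *For all $u,\tau>0$,*
$$u\,E_\tau\!\left[\exp\!\Big(-\frac{nu|x|}{\tau^2}-\frac{nu^2}{2\tau^2}\Big)\,\Phi\!\Big(-\frac{u\sqrt{N_i}}{\tau}\Big)\right]\le\Delta. \tag{1}$$

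**Proof:** Let $P_\pm$ be obtained from $P_\tau$ by moving $\mu_i$ to $\mu^\circ\pm u$. Validity gives $P_+(D\ne i)+P_-(D=i)\le2\Delta/u$.

Let $\Sigma$ be the sum of the $N_i$ outputs of system $i$, each centered at $\mu^\circ$. The likelihood ratio of $P_\pm$ to $P_\tau$ is $\exp(\pm u\Sigma/\tau^2-N_iu^2/(2\tau^2))$. The sum of the two error probabilities is at least the expectation of the smaller ratio, so
$$E_\tau\exp\!\big(-u|\Sigma|/\tau^2-N_iu^2/(2\tau^2)\big)\le2\Delta/u .$$
Given the first stage, $\Sigma$ is distributed as $nx+\tau\sqrt{N_i-n}\,Z$ with $Z$ standard normal. Apply the triangle inequality and the identity $E[e^{-t|Z|-t^2/2}]=2\Phi(-t)$ with $t=u\sqrt{N_i-n}/\tau$. Finally, $\Phi(-t)\ge\Phi(-u\sqrt{N_i}/\tau)$. □

Inequality (1) involves only first-stage data. It can therefore be transferred to any distribution whose first stage is plausible under $P_\tau$.

**Lemma 5** *Let $\tilde P$ be a distribution of the first-stage data, and let $\mathcal A$ be a first-stage event with $\tilde P(\mathcal A)\ge3/4$. Suppose that $|x|\le4\tau$ on $\mathcal A$, and that $P_\tau\ge\alpha\tilde P$ on subsets of $\mathcal A$ for some $\alpha>0$. Then every $M$ with $\tilde P(N_i\le M)\ge1/2$ satisfies*
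$$M\ge c_1\alpha^2\tau^2/\Delta^2,$$
*where $c_1>0$ depends only on $n_0$. In particular, $\tilde E[N_i]\ge c_1\alpha^2\tau^2/(2\Delta^2)$.*

**Proof:** Necessarily $M\ge n$. Take $u=\tau/\sqrt M$ in (1), and keep only the event $\mathcal A\cap\{N_i\le M\}$. Its $P_\tau$-probability is at least $\alpha/4$, so
$$\Delta\ge\frac{\tau}{\sqrt M}\cdot\frac\alpha4\,e^{-4\sqrt n-1/2}\,\Phi(-1).$$
The last claim follows from Markov's inequality with $M=2\tilde E[N_i]$. □

**Proof of Theorem 1:** Draw independent means, with $\mu_*'$ uniform on $[\mu_*,\mu_*+\delta_*]$ and $\mu_i'$ uniform on $[\mu_i-\delta_i,\mu_i]$ for $i\ne*$. Keep the variances. The resulting $\theta'$ always lies in $\mathcal N(\theta)$.

Fix $i$ and condition on all the other means. Let $\tilde P$ be the law of the first stage, averaged over $\mu_i'$. Take $\tau=\sigma_i+\delta_i$ and $\mathcal A=\{|x|\le4\tau\}$. Since $|\mu_i'-\mu^\circ|\le3\delta_i$, we have $\tilde P(\mathcal A)\ge3/4$.

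Under both $\tilde P$ and $P_\tau$, the sample mean and the residual vector of system $i$ are independent. The density of $x$ under $\tilde P$ is at most
$$\min\{1/\delta_i,\sqrt n/\sigma_i\}\le2\sqrt n/\tau .$$
On $\mathcal A$, its density under $P_\tau$ is at least $\sqrt n\,\phi(4\sqrt n)/\tau$.

The residual vector is spherical normal in $\nu$ dimensions. Because $\tau\ge\sigma_i$, its density under $P_\tau$ is everywhere at least $(\sigma_i/\tau)^\nu$ times its density under $\tilde P$. Lemma 5 therefore applies with
$$\alpha=\tfrac12\phi(4\sqrt n)(\sigma_i/\tau)^\nu,\qquad\text{so that}\qquad\alpha\tau=\tfrac12\phi(4\sqrt n)\,h_i. \tag{2}$$
It gives $\tilde E[N_i]\ge c_0h_i^2/\Delta^2$. Average over the other means and sum over $i$. The average of $E_{\theta'}[N]$ is at least $c_0H(\theta)/\Delta^2$, so some $\theta'$ attains that bound. □

### 3.2 Opportunity Cost Bound for Procedure $OC_s$

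We treat any procedure that takes $m_j\ge1$ second-stage outputs from each system and selects the largest $Y_j$. This generality is used again in Section 4.

The variables $Z_j=\sqrt{m_j}(Y_j-\mu_j)/\sigma_j$ are independent standard normals, independent of the first stage. Hence
$$L=\max\Big\{1,\ \max_j|\bar X_j-\mu_j|/\sigma_j,\ \max_j|Z_j|\Big\}$$
is independent of $(S_1,\dots,S_k)$. Its distribution does not depend on $\theta$.

The variable $U_j=(S_j/\sigma_j)^\nu$ satisfies the chi-square bound
$$P(U_j\le v)\le Av,\qquad A=\frac{(\nu/2)^{\nu/2}}{\Gamma(\nu/2+1)}. \tag{3}$$
Put $\bar A=\max\{A,1\}$.

A sum over pairwise comparisons would lose a factor of $k$. We avoid it by isolating the one system whose variance matters most. Fix numbers $\lambda\ge1$ and $\eta>0$, and call $j$ a *contender* if $\delta_j\le2\lambda\sigma_j$. Let $a$ be a contender with the largest variance, and put
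$$B=\{j:\sigma_j\le\sigma_a,\ \mu_*-\mu_j\le2\lambda\sigma_a\}.$$
Then $a\in B$. Among the members of $B\setminus\{a\}$, let $b$ have the largest variance and let $c$ have the largest mean. Break ties by index. These choices depend only on $\theta$ and $\lambda$. Define
$$r=\frac{\sigma_b}{\sigma_a},\qquad\gamma=|\mu_a-\mu_c|,$$
$$V=\min\Big\{1,\frac{\max(S_a,S_b)^\nu}{\sigma_a^\nu}\Big\},\qquad\xi=\frac{9^{\nu-1}\lambda^\nu}{\eta V}.$$
Finally, let $Z'=Z_a$ if $a\ne*$, and $Z'=-Z_a$ if $a=*$.

**Lemma 6** *Consider an outcome with $L\le\lambda$, $D\ne*$, and $m_j\ge\eta^2W_j^2$ for all $j$. Then a contender exists and $*,D\in B$, so the quantities above are defined. Moreover $G_j\le4\lambda\sigma_a$ for all $j\in B$, and*
$$OC\le2r\xi+\gamma\mathbf 1_{\mathcal E},\qquad\mathcal E=\{\sigma_aZ'/\sqrt{m_a}\ge\gamma-r\xi\}. \tag{4}$$
*If $\mathcal E$ occurs, then $\gamma\le2\xi$.*

**Proof:** Suppose that $j\ne*$ has $\bar X_j\ge\bar X_*$ or $Y_j\ge Y_*$. Then $\delta_*\le\delta_j\le\lambda(\sigma_j+\sigma_*)$, so whichever of $j$ and $*$ has the larger variance is a contender. It follows that $j,*\in B$. Thus $B$ contains $*$, $D$, and the system with the largest first-stage mean.

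Every $\bar X_j$ is therefore at most $\mu_*+\lambda\sigma_a$, while $\bar X_j\ge\mu_*-3\lambda\sigma_a$ for $j\in B$. Since $B$ has at least two members, $G_j\le4\lambda\sigma_a$ for $j\in B$. For such $j$,
$$W_j\ge\psi\big(\max(S_a,S_b),8\lambda\sigma_a\big)\ge\psi\big(\sigma_aV^{1/\nu},8\lambda\sigma_a\big)\ge\frac{\sigma_aV}{(9\lambda)^{\nu-1}} .$$
Hence $|Y_a-\mu_a|\le\xi$, and $|Y_j-\mu_j|\le r\xi$ for $j\in B\setminus\{a\}$. In particular, $\gamma\le(1+r)\xi\le2\xi$ on $\mathcal E$.

If $a\ne*$, then $\mu_c=\mu_*$. There are three cases.

- If $a\ne*$ and $D\ne a$, then $OC=\mu_c-\mu_D\le2r\xi$, because $Y_D\ge Y_c$.
- If $a\ne*$ and $D=a$, then $OC=\gamma$ and $Y_a-\mu_a\ge Y_c-\mu_a\ge\gamma-r\xi$.
- If $a=*$, then $OC=\gamma+\mu_c-\mu_D\le\gamma+2r\xi$ and $\mu_a-Y_a\ge\mu_a-Y_D\ge\gamma-r\xi$.

Each case gives (4). □

**Lemma 7** *Let $\mathcal A$ be a first-stage event on which $m_j\ge\eta^2W_j^2$ for all $j$. Then*
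$$E[OC\,\mathbf 1_{\mathcal A}\mid L]\le C_0L^\nu/\eta,\qquad C_0=2(\nu+2)\bar A^{1+1/\nu}9^{\nu-1}.$$

**Proof:** For $v<1$, Inequality (3) and the independence of $S_a$ and $S_b$ give $P(V\le v)\le Av\min\{1,Av/r^\nu\}$. Since $\min\{1,z\}\le z^{1/\nu}$ and $r\le1$, we have for all $v>0$
$$P(V\le v)\le\bar Av,\qquad P(V\le v)\le(\bar Av)^{1+1/\nu}/r. \tag{5}$$
Integrating the second bound gives
$$\begin{aligned}rE[V^{-1};V\le v]&\le\frac rvP(V\le v)+r\int_{1/v}^\infty P(V\le1/t)\,dt\\&\le(\nu+1)\bar A^{1+1/\nu}v^{1/\nu}.\end{aligned} \tag{6}$$

Now condition on $L=\lambda$, which leaves the law of the $S_j$ unchanged. If no contender exists or $B=\{a\}$, Lemma 6 shows that $OC\,\mathbf 1_{\mathcal A}=0$. Otherwise
$$OC\,\mathbf 1_{\mathcal A}\le2r\xi+\gamma\mathbf 1_{\{\gamma\le2\xi\}}.$$
Apply (6) with $v=1$ to the first term, and the first bound in (5) to the second. □

By Lemma 7, Procedure $OC_s$ is $\Delta$-valid with
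$$g=C_0E[L^\nu]/\Delta. \tag{7}$$

### 3.3 Number of Replications for Procedure $OC_s$

Put
$$\Lambda=\max\Big\{1,\ \max_j|\bar X_j-\mu_j|/\sigma_j,\ \max_jS_j/\sigma_j\Big\}.$$
Its distribution does not depend on $\theta$. For every $j$ there is an $l\ne j$ such that $d=|\mu_j-\mu_l|$ satisfies
$$d\ge\max\{\delta_j,\delta_l\},\qquad G_j\ge d-\Lambda(\sigma_j+\sigma_l). \tag{8}$$
Indeed, take $l=*$ if $j\ne*$. If $j=*$, take the other system with the largest first-stage mean.

For any $s\ge\max\{\sigma_j,\sigma_l\}$, (8) gives $s+d\le3(\Lambda s+G_j)$. Therefore
$$\psi(\Lambda s,G_j)\le3^{\nu-1}\Lambda^\nu\psi(s,d).$$
The choice $s=\max\{\sigma_j,\sigma_l\}$ yields
$$W_i\le\max_j\psi(S_j,G_j)\le3^{\nu-1}\Lambda^\nu\max_lh_l. \tag{9}$$
The choice $j=i$ and $s=\max_l\sigma_l$ yields
$$W_i\le\psi(\Lambda s,G_i)\le3^{\nu-1}\Lambda^\nu\psi(s,\delta_i)\le3^{\nu-1}\Lambda^\nu\rho^\nu h_i. \tag{10}$$

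**Proof of Theorem 2:** Validity was shown in Section 3.2. By (9) and (10),
$$N\le k(n+1)+g^2\,9^{\nu-1}\Lambda^{2\nu}\min\{k,\rho^{2\nu}\}H .$$
Both $L$ and $\Lambda$ are maxima of $2k+1$ variables with sub-Gaussian tails. Hence $(E[L^\nu])^2$ and $E[\Lambda^{2\nu}]$ are each at most $(\log k)^\nu$ times a constant that depends only on $n_0$. □

### 3.4 Screening and Existing Procedures

Chick (2003) showed that the procedure of Rinott (1978) and one of Nelson and Banerjee (2001) carry implicit opportunity cost guarantees. That property is lost when the screening step of Nelson, Swann, Goldsman, and Song (2001) is added.

Their rule discards system $i$ whenever $\bar X_i<\bar X_j-t\sqrt{(S_i^2+S_j^2)/n_0}$ for some $j$, where $t$ is a fixed Student quantile. Take $\mu=(s,0,\dots,0)$ and all $\sigma_i=s$. The probability that this condition discards the best system is positive and does not depend on $s$. The expected opportunity cost is therefore unbounded as $s\to\infty$.

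No other discarding rule can repair this unless it demands a gap that grows as $\Delta$ shrinks.

**Corollary 8** *Let $n_0\ge3$. Suppose that a $\Delta$-valid two-stage procedure has $N_i=n_0$ with probability at least $1/2$ at every configuration in $\mathcal N(\theta)$. Then*
$$1+\delta_i/\sigma_i\ge c_2(\sigma_i/\Delta)^{1/(n_0-2)},$$
*where $c_2>0$ depends only on $n_0$.*

**Proof:** In the proof of Theorem 1, apply Lemma 5 with $M=n_0$. By (2), $h_i/\Delta$ is bounded by a constant that depends only on $n_0$. □

## 4 THE EXACT CONSTANT FOR SEPARATED SYSTEMS

This section proves Theorem 3. Rescaling the outputs reduces it to the case $\Delta=1$. Let $Z$ be standard normal, let $U$ be distributed as $U_j$, and define
$$\kappa=\frac{A}{\sqrt{2\pi}}\,E\big[|Z/\sqrt n|^{\nu-1}\big]=\frac{\nu^{\nu/2-1}}{\pi\,n^{(\nu-1)/2}} .$$
Since $E[U^2]=(2/\nu)^\nu\Gamma(3\nu/2)/\Gamma(\nu/2)$, we have $K(n_0)=\kappa^2E[U^2]$.

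When the first stage looks well separated, the nearly optimal procedures of Section 4.2 give system $i$ roughly $\kappa^2\psi(S_i,G_i)^2/\Delta^2$ replications. Table 1 lists some values of the two constants.

Table 1: Allocation Constant $\kappa$ and Optimal Cost Constant $K$, Valid for Every $k$

| $n_0$ | Exponent $2n_0-4$ | $\kappa$ | $K(n_0)$ |
|---|---|---|---|
| 2 | 0 | 0.3183 | 0.1013 |
| 3 | 2 | 0.1838 | 0.0675 |
| 4 | 4 | 0.1378 | 0.0739 |
| 5 | 6 | 0.1139 | 0.0973 |
| 10 | 16 | 0.0696 | 0.9418 |

### 4.1 No Constant Below $K$ Is Attainable

Suppose that $C$ is attainable, with parameters $R$ and $M$. Set $\mu_2=0$, $\mu_j=-1$ for $j\ge3$, and $\sigma_j=1/R$ for $j\ge2$. The configuration is $R$-separated whenever $|\mu_1|\ge\max\{1,R\sigma_1\}$. In that case
$$E[N_1]\le M'+C\sigma_1^{2\nu}/|\mu_1|^{2\nu-2} \tag{11}$$
for a constant $M'$.

Write $N_1=N_1(x,s,\omega)$, where $x=\bar X_1$ and $s=S_1$. The variable $\omega$ collects the direction of the residual vector of system 1, the first-stage data of the other systems, and the randomization. It is independent of $(x,s)$, and its law does not depend on $(\mu_1,\sigma_1)$. Define
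$$\zeta(x,s,\omega)=\sqrt{N_1}\,|x|^{\nu-1}/s^\nu .$$

For $J>0$, let $\Omega_J$ be the set of $(x,s)$ with
$$4\nu J\le\log s\le(4\nu+1)J,\qquad(4\nu+2)J\le\log|x|\le(4\nu+3)J .$$
On this set,
$$s/|x|\le e^{-J},\qquad s^\nu/|x|^{\nu-1}\ge e^{(\nu+3)J}. \tag{12}$$
The measure $dx\,ds/(|x|s)$ gives $\Omega_J$ mass $2J^2$. Let $\Pi_J$ be its normalization on $\Omega_J$, and let $\zeta_J$ be the value of $\zeta$ when $(x,s)$ has law $\Pi_J$. Let $J\to\infty$ along a sequence for which $\zeta_J$ converges in distribution on $[0,\infty]$, to $\zeta_\infty$ say.

*The cost bound controls $E[\zeta_\infty^2]$.* Draw $(\mu_1,\sigma_1)$ from $\Pi_J$, so that $x=\mu_1+\sigma_1Z/\sqrt n$ and $s=\sigma_1U^{1/\nu}$.

Given $(Z,U)$, the law of $(x,s)$ is within $o(1)$ of $\Pi_J$ in total variation. To see this, first condition on $\sigma_1$ as well. The shift in $\mu_1$ is at most $e^{-J}|Z|$ times the least possible $|\mu_1|$, so it changes the law of $\mu_1$ by $o(1)$. Next, the shift in $\log\sigma_1$ is fixed, while its range has length $J$.

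It follows that $(\zeta,U)$ converges in distribution to $(\zeta_\infty,U)$ with independent coordinates. Moreover,
$$N_1|\mu_1|^{2\nu-2}/\sigma_1^{2\nu}=\zeta^2U^2|\mu_1/x|^{2\nu-2},$$
and $\mu_1/x\to1$ in probability. By (11) and (12), the left side has expectation at most $C+o(1)$. Fatou's lemma gives
$$E[\zeta_\infty^2]\,E[U^2]\le C. \tag{13}$$

*Validity controls $E[1/\zeta_\infty]$.* Apply Lemma 4 to system 1, with $\mu^\circ=0$. Under $P_\tau$, the pair $(x,s)$ has density
$$f_\tau(x,s)=\frac{\sqrt n}{\tau}\,\phi\Big(\frac{\sqrt n\,x}{\tau}\Big)\cdot\frac{A\nu s^{\nu-1}}{\tau^\nu}\,e^{-\nu s^2/(2\tau^2)} .$$
Fix $t>1$. For $(x,s)\in\Omega_J$ and $(p,q)\in[1/t,t]^2$, put
$$\tau=|x|/p,\qquad u=q(\tau/s)^\nu. \tag{14}$$
In the coordinates $(\log\tau,\ \log u-\nu\log\tau)$, all these pairs $(\tau,u)$ lie in a rectangle with sides $J+2\log t$ and $\nu J+2\log t$.

Integrate (1) over that rectangle against $d\tau\,du/(\tau u)$. The right side becomes $(\nu+o(1))J^2$. On the left, keep only the points $(x,s,\tau,u)$ described by (14). For fixed $(x,s)$ we have $d\tau\,du/(\tau u)=dp\,dq/(pq)$. Also,
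$$u f_\tau(x,s)=\frac{pq\,A\nu\sqrt n\,\phi(\sqrt n\,p)}{|x|s}\,e^{-\nu s^2/(2\tau^2)},\qquad\frac{u\sqrt{N_1}}\tau=q\,\zeta\,p^{1-\nu}.$$
By (12), both $s/\tau$ and $u/\tau$ tend to zero uniformly. The exponential factors here and in (1) therefore tend to one uniformly. Dividing by $\nu J^2$ and letting $J\to\infty$ gives
$$2A\,E\int_{1/t}^t\!\int_{1/t}^t\sqrt n\,\phi(\sqrt n\,p)\,\Phi(-q\zeta_\infty p^{1-\nu})\,dq\,dp\le1 .$$
Let $t\to\infty$, and use $\int_0^\infty\Phi(-z)\,dz=1/\sqrt{2\pi}$. Monotone convergence gives $\kappa E[1/\zeta_\infty]\le1$.

Jensen's inequality now gives $E[\zeta_\infty^2]\ge(E[1/\zeta_\infty])^{-2}\ge\kappa^2$. With (13), this proves $C\ge K(n_0)$.

### 4.2 Every Constant Above $K$ Is Attainable

Fix $\kappa'>\kappa$ and $\eta>0$. Further parameters $T$, $m$ and $g'$ are chosen below. Let $\mathcal S$ be the first-stage event that $G_j\ge TS_j$ for all $j$. Replace Step 4 of Procedure $OC_s$ by
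$$m_i=\begin{cases}\big\lceil\max\{m,\ \kappa'^2\psi(S_i,G_i)^2,\ \eta^2W_i^2\}\big\rceil&\text{on }\mathcal S,\\[2pt]\lceil g'^2W_i^2\rceil&\text{otherwise.}\end{cases}$$

*Choice of parameters.* By the definition of $\kappa$, there are $\varepsilon\in(0,1/2)$ and $\beta>0$ such that
$$\frac{A\,E\big[(|Z|/\sqrt n+3\varepsilon)^{\nu-1}\big]}{(1-\varepsilon)\kappa'\sqrt{2\pi}}\le1-3\beta. \tag{15}$$
Set $g'=C_0E[L^\nu]/\beta$. Choose $\lambda\ge1$ with $C_0E[L^\nu;L>\lambda]\le\beta\eta$, and set $m=(2\lambda/\varepsilon)^2$. Finally, choose $T\ge4\lambda/\varepsilon$ so large that
$$\Big(2+\frac{2\lambda}{\varepsilon}\Big)\frac{2C_0\lambda^{\nu+1}}{\eta T}\le\beta. \tag{16}$$
None of these choices depends on $\theta$.

*Validity.* By Lemma 7, the complement of $\mathcal S$ and the event $\mathcal S\cap\{L>\lambda\}$ each contribute at most $\beta$ to $E[OC]$. It remains to treat
$$\mathcal F=\mathcal S\cap\{L\le\lambda,\ D\ne*\}.$$
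We may assume that it is nonempty, and apply Lemma 6 with the fixed $\lambda$.

On $\mathcal F$, both $S_a$ and $S_b$ are at most $4\lambda\sigma_a/T$, so $V\le(4\lambda/T)^\nu$. Inequality (6) then gives
$$E[r\xi;\mathcal F]\le2C_0\lambda^{\nu+1}/(\eta T).$$
Let $\mathcal E'$ be the part of $\mathcal F\cap\mathcal E$ on which $r\le\varepsilon/\lambda$ and $r\xi<\varepsilon\gamma$. On the rest of $\mathcal F\cap\mathcal E$ we have $\gamma\le2\lambda r\xi/\varepsilon$, because $\gamma\le2\xi$ on $\mathcal E$. By (4) and (16),
$$E[OC;\mathcal F]\le\beta+\gamma P(\mathcal E').$$

On $\mathcal E'$ we have $\gamma>0$ and
$$(1-\varepsilon)\gamma\le\sigma_aZ'/\sqrt{m_a}. \tag{17}$$
In particular, $\gamma\le2\lambda\sigma_a/\sqrt m=\varepsilon\sigma_a$. We next bound $G_a$ on $\mathcal E'$.

- Every $j\in B\setminus\{a\}$ has $|\bar X_j-\mu_j|\le\lambda\sigma_b\le\varepsilon\sigma_a$.
- Every $j\notin B$ has $\delta_j>2\lambda\max\{\sigma_j,\sigma_a\}$, since a system with $\sigma_j>\sigma_a$ is not a contender. Hence $\bar X_j<\mu_*-\lambda\sigma_a\le\mu_*-\gamma\le\mu_c$.

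Thus $\max_{j\ne a}\bar X_j$ is within $\varepsilon\sigma_a$ of $\mu_c$, and so within $2\varepsilon\sigma_a$ of $\mu_a$. Since also $S_a\le\varepsilon\sigma_a$, we obtain
$$S_a+G_a\le\sigma_aQ,\qquad Q=|\bar X_a-\mu_a|/\sigma_a+3\varepsilon .$$
Therefore $\sqrt{m_a}\ge\kappa'\sigma_aU_a/Q^{\nu-1}$, and (17) implies
$$U_a\le\frac{\max\{Z',0\}\,Q^{\nu-1}}{(1-\varepsilon)\kappa'\gamma}.$$
The variables $U_a$, $Z'$ and $Q$ are independent, and $E[\max\{Z',0\}]=1/\sqrt{2\pi}$. Inequalities (3) and (15) give $\gamma P(\mathcal E')\le1-3\beta$. Adding the four contributions gives $E[OC]\le1$ for every $\theta$.

*Number of replications.* Let $\theta$ be $R$-separated. Below, $o(1)$ refers to $R\to\infty$ and is uniform in $\theta$.

On $\{\Lambda\le\sqrt R\}$, (8) gives $G_j\ge(1-2/\sqrt R)\delta_j$, while $S_j\le\delta_j/\sqrt R$. For large $R$, the event $\mathcal S$ therefore occurs and
$$\psi(S_j,G_j)\le(1+o(1))U_jh_j\quad\text{for every }j.$$
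By (9), the event $\{\Lambda>\sqrt R\}$ contributes only $o(1)H$ to the expected cost beyond an additive constant, because $E[\Lambda^{2\nu};\Lambda>\sqrt R]\to0$. Using (9) once more for the terms $\eta^2W_i^2$,
$$E_\theta[N]\le k(n+m+1)+\Big(\kappa'^2E[U^2]+\eta^2k\,9^{\nu-1}E[\Lambda^{2\nu}]+o(1)\Big)H .$$
Take $\kappa'$ close to $\kappa$, then $\eta$ small, and then $R$ large. The coefficient of $H$ is as close to $K(n_0)$ as desired. This completes the proof of Theorem 3. □

## 5 IS A POWER OF $k$ NEEDED WHEN VARIANCES DIFFER?

Theorem 2 loses a factor of $k$, up to logarithms, when the variances are very unequal. This section shows that most of that factor is unavoidable. One noisy system in the lead prevents all the quiet systems behind it from being screened.

**Lemma 9** *Let $n_0\ge3$ and $t>0$. Let $\theta$ have $\mu=(t,0,\dots,0)$, $\sigma_1=t$, and $\sigma_i=tk^{-1/(2\nu)}$ for $i\ge2$. Every $\Delta$-valid two-stage procedure satisfies*
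$$E_\theta[N]\ge c_3k^{1-1/\nu}H(\theta)/\Delta^2,$$
*where $c_3>0$ depends only on $n_0$.*

**Proof:** All gaps equal $t$, so $H\le t^2+(k-1)t^2/k\le2t^2$.

Fix $i\ge2$ and $\tau=\sigma_i$. Let $P_\tau$ have the same variances as $\theta$ and all means zero, and let $\tilde P=P_\theta$. The event $\mathcal A=\{|\bar X_i|\le4\tau,\ \bar X_1\le2t\}$ has $\tilde P(\mathcal A)\ge3/4$. On it, the first-stage likelihood ratio is
$$dP_\tau/d\tilde P=\exp(n/2-n\bar X_1/t)\ge e^{-3n/2}.$$
Lemma 5 gives $E_\theta[N_i]\ge c_1e^{-3n}t^2k^{-1/\nu}/(2\Delta^2)$. Sum over $i\ge2$. □

These configurations have $\delta_1=\sigma_1$. They are not well separated, so there is no conflict with Theorem 3.

## 6 CONCLUSIONS

Screening is compatible with a frequentist bound on the expected opportunity cost, but the gain is limited. For fixed $k$ and $n_0$, the best two-stage procedures need order $k+H/\Delta^2$ replications, in the neighborhood sense of Theorem 1. Relative to Procedure $OC_f$, the term $\sigma_i^2$ can be reduced to $\sigma_i^2(1+\delta_i/\sigma_i)^{-(2n_0-4)}$, and no further in order. In the limit of well-separated systems, the optimal constant is $K(n_0)$ for any number of systems.

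Several questions remain. The constant $g$ in Equation (7) was chosen for a short proof and is far too large for routine use, so Procedure $OC_f$ will be cheaper when $k$ is small and gaps are moderate. Calibrating a soft screening rule for practice is a natural next step. For arbitrary variances, the best factor in front of $H/\Delta^2$ lies between $k^{1-1/\nu}$ and $k(\log k)^{2\nu}$, up to constants, and we have not closed that gap. Finally, the lower bounds rely on there being only two stages, and their constants depend on $n_0$. They do not rule out larger savings from a third stage, or from a first stage that grows as $\Delta$ decreases.

## REFERENCES

Burnetas, A. N., and M. N. Katehakis. 1996. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17 (2): 122–142.

Chick, S. E. 2003. Expected opportunity cost guarantees and indifference zone selection procedures. In *Proceedings of the 2003 Winter Simulation Conference*, ed. S. Chick, P. J. Sánchez, D. Ferrin, and D. J. Morrice.

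Chick, S. E., Z. Li, and L. J. Hong. 2026. Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

Chick, S. E., and Y. Wu. 2005. Selection procedures with frequentist expected opportunity cost bounds. *Operations Research* 53 (5): 867–878.

Jacobovic, R., and O. Zuk. 2017. On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electronic Journal of Statistics* 11. arXiv:1707.00314.

Jourdan, M., R. Degenne, and E. Kaufmann. 2023. Dealing with unknown variances in best-arm identification. In *Proceedings of the 34th International Conference on Algorithmic Learning Theory*. arXiv:2210.00974.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17 (1): 1–42.

Kiefer, J. 1957. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics* 28 (3): 573–601.

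Nelson, B. L., and S. Banerjee. 2001. Selecting a good system: Procedures and inference. *IIE Transactions* 33 (3): 149–166.

Nelson, B. L., J. Swann, D. Goldsman, and W. Song. 2001. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research* 49 (6): 950–963.

Rinott, Y. 1978. On two-stage selection procedures and related probability-inequalities. *Communications in Statistics* A7 (8): 799–811.

Stein, C. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16 (3): 243–258.

Tsybakov, A. B. 2009. *Introduction to nonparametric estimation*. New York: Springer.
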